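# Using random bandwidths to prove consistency of kernel manuscript dating

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feuerverger, Hall, Tilahun and Gervers showed that a kernel-weighted average of known dates consistently estimates the date of an undated manuscript. They assumed an independent, identically distributed sample, local unbiasedness, locally bounded second moments, a doubling condition on the distances, slowly shrinking bandwidths, and a continuous, nonincreasing, compactly supported kernel. We give a simpler proof under the same assumptions. The kernel weight is read as the probability of falling in a window with random bandwidths, which removes any need to approximate the kernel. One application of the Cauchy–Schwarz inequality then yields consistency, together with a finite-sample error bound.

## 1. Introduction

The wording of legal documents changes over time, and so an undated charter can be dated by comparison with dated charters that resemble it. Feuerverger et al. [3, 4] turned this observation into a kernel smoother, based on distances such as that of Broder [2]; see Tilahun et al. [8] for later work on the dating problem. Theorem 5.1 of [4] states that the smoother is consistent under conditions which we recall in Section 3. It is proved there first for indicator kernels, and then for general kernels by approximation from above and below with step functions.

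In this note we treat all the admissible kernels at once, using one identity and one inequality. Both have precedents. The identity is a probabilistic form of the classical device of writing a monotone kernel as a mixture of indicators. That device appears in kernel regression in, for example, Greblicki et al. [6], and related moment formulae are given by Ferraty et al. [5] and Schafgans and Zinde-Walsh [7]. The inequality starts from a rearrangement of a ratio that is standard in importance sampling; see e.g. Agapiou et al. [1], whose Theorem 2.1 bounds the mean squared error when the responses are bounded. We bound the loss function instead of the responses. Our contribution is the proof obtained by combining these two devices, and it uses no result from the papers just cited.

The estimator is defined in Section 2. The theorem and its complete proof are in Section 3, and Section 4 compares the argument with earlier ones.

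## 2. Distances, weights and the estimator

Fix a manuscript $\mathcal M_0$ with unknown date $t_0$. A randomly chosen dated manuscript provides a date $T$ and a vector $\Delta=(\Delta_1,\ldots,\Delta_r)\in[0,1]^r$ of distances from $\mathcal M_0$. In [4], $\Delta_k$ is the resemblance distance computed from strings of $k$ consecutive words, but its construction plays no role here.

Given a kernel $K:[0,\infty)\to[0,\infty)$ and positive bandwidths $h=(h_1,\ldots,h_r)$, the dated manuscript receives the weight

$$W=\prod_{k=1}^r K(\Delta_k/h_k).$$

From $N$ manuscripts, with dates $T_j$ and weights $W_j$, we form

$$\hat t=\sum_{j=1}^N T_jW_j\Big/\sum_{j=1}^N W_j. \tag{2.1}$$

This is the estimator at (3.1) of [4]. If all the weights vanish, $\hat t$ may be given any real value.

## 3. Consistency of kernel imputation

The assumptions say that manuscripts close to $\mathcal M_0$ have dates with nearly the right mean and with bounded spread, and that the sample contains many such manuscripts.

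To state them, read inequalities between vectors componentwise, and put $\pi(\delta)=P(\Delta\le\delta)$. We take $\pi(\delta)>0$ for all $\delta>0$, as is needed for the conditions to have meaning. Suppose that, as $\delta\to0$ through positive vectors,

$$E(T\mid\Delta\le\delta)\to t_0,\qquad E(T^2\mid\Delta\le\delta)=O(1), \tag{3.1}$$

$$\pi(\lambda\delta)=O\{\pi(\delta)\}\quad\text{for each fixed }\lambda>1. \tag{3.2}$$

Suppose also that $K$ is continuous, nonincreasing and compactly supported on $[0,\infty)$, and not identically zero; that the sample consists of $N$ independent copies of $(T,\Delta)$; and that, as $N\to\infty$,

$$h\to0,\qquad N\pi(h)\to\infty. \tag{3.3}$$

Together these are the conditions C of [4]. The display corresponding to (3.2) is misprinted there; see the Appendix.

**Theorem 3.1** (Feuerverger et al. [4])**.** *Under* C, $\hat t\to t_0$ *in probability as* $N\to\infty$.

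*Proof.* Multiplying $K$ by a positive constant does not change $\hat t$, so we may take $K(0)=1$. Then $0\le W\le1$. Put $p=E(W)$, and choose $a\in(0,1)$ with $K(a)>0$. Monotonicity gives $p\ge K(a)^r\pi(ah)>0$, and (3.2) gives $\pi(h)=O\{\pi(ah)\}$. Hence $Np\to\infty$, by (3.3).

Next let $Y=T-t_0$ and $\mu_m(\delta)=E(Y^m\mid\Delta\le\delta)$, and choose $c$ with $K(c)=0$. By (3.1), and since $h\to0$,

$$b=\sup_{0<\delta\le ch}|\mu_1(\delta)|\to0,\qquad v=\sup_{0<\delta\le ch}\mu_2(\delta)=O(1).$$

Take $N$ so large that $v<\infty$. Because $1-K$ is a continuous distribution function, there are variables $U_1,\ldots,U_r$ in $(0,c]$, independent of one another and of $(T,\Delta)$, with $P(U_k\ge x)=K(x)$. The random bandwidths $H=(h_1U_1,\ldots,h_rU_r)$ satisfy $0<H\le ch$ and $W=P(\Delta\le H\mid T,\Delta)$. Conditioning on $(T,\Delta)$ for the first equality below, and on $H$ for the second, we obtain

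$$E(Y^mW)=E\{Y^mI(\Delta\le H)\}=E\{\mu_m(H)\,\pi(H)\},\qquad m=0,1,2. \tag{3.4}$$

These expectations exist, since $(1+Y^2)\,I(\Delta\le ch)$ is integrable. The case $m=0$ reads $p=E\{\pi(H)\}$, and so the other two cases give

$$|E(YW)|\le bp,\qquad E(Y^2W)\le vp. \tag{3.5}$$

Finally, put

$$Z=\hat t-t_0,\qquad A=\frac1{Np}\sum_{j=1}^N(T_j-t_0)W_j,\qquad B=\frac1{Np}\sum_{j=1}^NW_j.$$

Then $A=ZB$, even when all the weights vanish. Thus $Z=A+Z(1-B)$, and the Cauchy–Schwarz inequality in the plane gives $Z^2\le(1+Z^2)\{A^2+(1-B)^2\}$. Divide by $1+Z^2$ and take expectations. Using $E(B)=1$, independence, $W^2\le W$ and (3.5), we find that

$$E\Big(\frac{Z^2}{1+Z^2}\Big)\le (EA)^2+\operatorname{var}(A)+\operatorname{var}(B)\le b^2+\frac{v+1}{Np}. \tag{3.6}$$

The right side tends to zero, and so $Z\to0$ in probability by Markov's inequality. $\square$

## 4. Comparison with earlier arguments

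### *4.1. Steps that are no longer needed*

The passage from indicator kernels to general ones is only outlined in [4]. Written in full, it involves the following steps.

(a) For each $\epsilon>0$, step functions are constructed above and below $K$.

(b) Their $r$-fold products are expanded as sums over rectangular windows, and the moment estimates for indicator kernels are applied to each term.

(c) The approximation error is carried through the product. It is then converted, by means of (3.2), from an absolute error into one that is small relative to $E(W)$.

(d) Limits are taken, first in $N$ and then in $\epsilon$.

Identity (3.4) replaces all four steps, as well as the preliminary special case. Since it is exact, the bounds $b$ and $v$ pass from windows to kernel weights without loss. The doubling condition is used only to bound $p$ from below, and we need neither positivity of $T$ nor continuity of the distribution of $(T,\Delta)$.

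Likewise, (3.6) replaces the separate limits in probability for numerator and denominator, and the passage to their quotient. It covers samples with no positive weight automatically. It also holds for every $N$ with $v<\infty$, and under C it gives the rate

$$\hat t-t_0=O_p\big[b+\{N\pi(h)\}^{-1/2}\big].$$

### *4.2. Results in kernel regression*

The closest recent work known to us is that of Schafgans and Zinde-Walsh [7], who also use several distances, separate bandwidths and a doubling condition. They obtain asymptotic normality, but assume a differentiable kernel, a Hölder continuous regression function and more than two moments. Ferraty et al. [5] use a single distance, and a differentiable kernel that is positive at the edge of its support. Greblicki et al. [6] prove consistency at almost every point of a Euclidean space, with a single bandwidth. None of these statements contains Theorem 3.1, where $K$ need not be differentiable and the dates are controlled only through the window averages in (3.1).

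## Appendix A: The doubling condition

In [4] the numerator of the ratio corresponding to (3.2) is printed, in our notation, as $P(\Delta_1\le\lambda\delta_1,\ldots,\lambda\Delta_r\le\delta_r)$. The last $\lambda$ belongs on the other side of its inequality. The following example, which is not needed for the proof, shows that the theorem would fail on a literal reading.

Take $r=2$, and let $T$, $\Delta_1$ and $\Delta_2$ be independent, with $T$ uniform on $(0,2t_0)$, $\Delta_1$ uniform on $(0,1)$, and $P(\Delta_2\le x)=e^{1-1/x}$ for $0<x\le1$. Then (3.1) holds, and the ratio as printed is at most $\lambda$. Let $K(x)=\max(1-2x,0)$ and $h_1=h_2=3/(2\log N)$. We have $N\pi(h)=e\,h_1N^{1/3}\to\infty$, so (3.3) holds too. However, the probability that some weight is positive is at most

$$N\pi(h/2)=\tfrac12\,e\,h_1N^{-1/3}\to0.$$

The ratio (2.1) is therefore $0/0$ with probability tending to one.
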